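\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\tom}{\hat\tau^{\textnormal{tom}}}
\newcommand{\HC}[1]{\hat V_{\textnormal{HC}#1}}
\newcommand{\sstr}{\sigma^2_{\textnormal{str}}}
\newcommand{\scrs}{\sigma^2_{\textnormal{crs}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\bf A short proof of the optimality and validity of tyranny-of-the-minority regression adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyranny-of-the-minority (ToM) regression adjusts for covariates in a randomized experiment through one weighted least squares fit. \citet{LuLiu} proved that in stratified experiments, whatever the number and sizes of the strata, the resulting estimator is asymptotically normal and optimal among linearly adjusted estimators, and its $\textnormal{HC}_2$ variance estimator is conservative. We give a short, self-contained proof under their assumptions. One counting inequality yields both the law of large numbers and the central limit theorem. One use of the Cauchy--Schwarz inequality reduces the sandwich variance to the residual sum of squares. The same argument gives their theorems for completely randomized, survey and cluster experiments. No finite-population limit theorem is assumed.
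\end{abstract}

\section{Introduction}

In the design-based analysis of experiments, which goes back to \citet{Neyman}, the potential outcomes are fixed and inference rests on the randomization. Covariates can improve precision in this framework, but the form of the regression matters. \citet{Freedman} showed that the additive regression can do worse than no adjustment. For complete randomization, \citet{Lin} offered two remedies: interacting the covariates with treatment, or giving extra weight to the smaller arm. He called the second tyranny of the minority (ToM).

\citet{LuLiu} carried ToM regression over to other designs. Their central result, which is their Theorems 4 and 5, concerns stratified experiments with arbitrary stratum sizes and unequal propensity scores. It says that the ToM estimator is asymptotically normal, with the variance of the best linear adjustment, and that the $\textnormal{HC}_2$ standard error gives valid intervals. They also obtained counterparts for survey and cluster experiments.

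Their proof is long, for two reasons. First, it imports a multivariate central limit theorem and a consistency lemma for each design, from \citet{LiDing} and \citet{LiDingRubin}, from \citet{Wang}, and from \citet{Yang}. They note that the stratified results are used under slightly weaker conditions than in the cited source. Second, to analyze the sandwich variance it reparametrizes the regression, inverts a block matrix whose size grows with the number of strata, and estimates six terms separately. That calculation is then repeated for survey experiments.

Other routes to the normal approximation are known. \citet{TianRenMa}, building on \citet{BickelFreedman}, separate large from small strata and use H\'ajek's coupling. \citet{Tuvaandorj} uses a four-index coupling of permutations to obtain a Lindeberg-type theorem, and \citet{TianYangDing} use zero biasing to obtain a Berry--Esseen bound. Closest to our argument, \citet{DT} swap two units within a stratum and apply a general bound from Stein's method to statistics of product form. Citing such a theorem moves part of the work elsewhere, and leaves the estimated slope and the sandwich variance still to be treated.

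We prove everything directly, from two observations. The first is that a sample variance and the conditional variance in Stein's swapping argument are both sums of nonnegative terms over pairs of units. A single count (Lemma~\ref{lem:pairs}) shows that any such sum concentrates. Its constant does not depend on the stratum size or the sampling fraction, so there are no cases to distinguish. The second observation is that the coefficient of each squared residual in $\textnormal{HC}_2$ is the ToM weight itself, up to a factor tending uniformly to one. The sandwich variance is therefore asymptotically the minimum of the least squares criterion, and needs no expansion. The only outside results used are Chebyshev's inequality, Slutsky's theorem and L\'evy's continuity theorem.

Several ingredients are borrowed. The swap is the exchangeable pair of \citet{Stein}; see also \citet{ChenFang}. The differential equation for the characteristic function is the device of \citet{Tikhomirov}. \citet{TianRenMa} also treat sampling and assignment as one permutation. Lemma~\ref{lem:pairs} is a permutation analogue of the self-bounding property of the sample variance of independent observations \citep{MaurerPontil}. Choosing weights so that least squares minimizes an estimated variance is the idea of \citet{RubinLaan}. Without covariates, $\textnormal{HC}_2$ is known to equal Neyman's estimator \citep{SamiiAronow}. Writing a variance estimator through calibrated weights close to the design weights is the weighted residual technique of \citet{Sarndal}, and \citet{Ding} derives related identities for $\textnormal{HC}_0$. \citet{LuLiu} already compute the slope, the leverage scores and, for one stratum, the calibrated weights, although they use the last only to study robustness. Our contribution is the short route through these ideas.

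Section~\ref{sec:general} states one theorem for a general design. Section~\ref{sec:str} specializes it to stratified experiments, and Section~\ref{sec:crs} to survey, completely randomized and cluster experiments. Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Material.

\section{ToM regression adjustment in a general design}
\label{sec:general}

\subsection{Notation and framework}

A population of $N$ units is divided into strata of sizes $N_1,\ldots,N_H$, and $\pi_h=N_h/N$. Give stratum $h$ a set of $N_h$ \emph{seats}: $n_{h1}\ge2$ for treatment, $n_{h0}\ge2$ for control, and the rest, if any, for unsampled units. The units of each stratum are seated by a uniformly random bijection, independently across strata. This is the only randomness. The $n_{hz}$ seats of arm $z$ in stratum $h$ form the \emph{cell} $(h,z)$, and $n=\sum_{h,z}n_{hz}$ is the sample size.

An \emph{array} $a$ gives unit $i$ of stratum $h$ two fixed values $a_{hi}(1)$ and $a_{hi}(0)$. The potential outcomes $Y$ are an example. If this unit occupies seat $j$ of cell $(h,z)$, we observe $a_j=a_{hi}(z)$. Let $\breve a_j$ be $a_j$ minus its observed cell average, and attach to the seat the constants
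\[
m_j=n_{hz},\qquad c_j=(2z-1)\frac{\pi_h}{n_{hz}},\qquad \omega_j=\frac{c_j^2}{1-1/m_j}.
\]
Sums over $j$ run over the sampled seats unless stated otherwise. Write $\bar a_h(z)$ and $S_h^2\{a(z)\}$ for the mean and variance over all units of stratum $h$, the latter with divisor $N_h-1$. The average effect, its unadjusted estimator and the variance of that estimator are
\[
\tau(a)=\sum_h\pi_h\{\bar a_h(1)-\bar a_h(0)\},\qquad
\hat\tau(a)=\sum_jc_ja_j,\qquad
\sigma^2(a)=\var\{\hat\tau(a)\}.
\]
Neyman's variance bound, its usual estimator and the largest influence of one seat are
\[
V(a)=\sum_{h,z}\frac{\pi_h^2}{n_{hz}}S_h^2\{a(z)\},\qquad
\hat V(a)=\sum_j\omega_j\breve a_j^2,\qquad
\eps(a)=\max_{h,z,i,i'}\frac{\pi_h}{n_{hz}}\|a_{hi}(z)-a_{hi'}(z)\|.
\]
For a vector array, $S_h^2$ and $V$ are matrices and the norm is Euclidean. The estimand is $\tau=\tau(Y)$.

\subsection{ToM regression}

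Let $u$ be an array of regressors of fixed dimension $k$ with $\tau(u)=0$. Pretreatment covariates qualify, but $u$ may also depend on the arm. The \emph{linearly adjusted estimators} are $\hat\tau(Y-\beta^\top u)$, $\beta\in\mathbb R^k$. Given fixed positive weights $w_j$ that are constant within cells, minimize
\begin{equation}\label{eq:wls}
\sum_{h,z}\ \sum_{j\in(h,z)}w_j(Y_j-\mu_{hz}-\beta^\top u_j)^2
\end{equation}
over $(\mu,\beta)$, and set $\tom=\sum_h\pi_h(\hat\mu_{h1}-\hat\mu_{h0})$.

If $X$ is the design matrix, $W$ the weight matrix and $d$ this contrast, then $\tom=\sum_j\tilde c_jY_j$ with \emph{calibrated weights} $\tilde c=WX(X^\top WX)^{-1}d$. The standard sandwich formula is thus
\[
\HC{\nu}=\sum_j\eta_j\,\tilde c_j^2\,\hat e_j^2,\qquad
\eta_j=1,\quad\frac{n}{n-2H-k},\quad\frac1{1-\lambda_j},\quad\frac1{(1-\lambda_j)^2}
\quad\text{for }\nu=0,1,2,3.
\]
Here $\hat e_j$ is the residual, and the leverage score $\lambda_j$ is the coefficient of $Y_j$ in its own fitted value. These quantities are unchanged if we reparametrize the regression or multiply all weights by one constant.

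Let $\beta^*$ minimize $V(Y-\beta^\top u)$, and put $r=Y-\beta^{*\top}u$.

\begin{assumption}\label{a:gen}
As $n\to\infty$, (i) $\max_j|w_j/\omega_j-1|\to0$; (ii) $nV(Y)$, $nV(u)$ and $\{nV(u)\}^{-1}$ are $O(1)$, and $\liminf n\sigma^2(r)>0$; and (iii) $n\eps^2(Y)\to0$ and $n\eps^2(u)\to0$.
\end{assumption}

\begin{theorem}\label{thm:gen}
Under Assumption~\ref{a:gen}, the estimators are well defined with probability tending to one, and
\[
\frac{\tom-\tau}{\sigma(r)}\xrightarrow{d}\mathcal N(0,1),\qquad
\HC2=V(r)+\op(n^{-1}),\qquad V(r)\ge\sigma^2(r).
\]
If $\min_{h,z}n_{hz}\to\infty$, the same expansion holds for $\HC0$, $\HC1$ and $\HC3$.
\end{theorem}

Since $\liminf n\sigma^2(r)>0$ and $\HC3\ge\HC2$, the level $1-\alpha$ Wald intervals based on $\HC2$ and $\HC3$ have asymptotic coverage at least $1-\alpha$. When all cells grow, so do the other two. Optimality in a particular design now amounts to checking that $\beta^*$, which minimizes $V$, also minimizes $\sigma^2$.

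\section{ToM regression adjustment in stratified randomized experiments}
\label{sec:str}

Here every unit takes part, so $N_h=n_{h1}+n_{h0}$ and $N=n$. Let $Z_{hi}$ be the treatment indicator, $x_{hi}\in\mathbb R^k$ the covariates, $p_{hz}=n_{hz}/N_h$, and $\delta_{hq}=1\{h=q\}$. The estimator $\tom$ of \citet{LuLiu} is the coefficient of $Z_{hi}$ in
\begin{equation}\label{eq:str}
Y_{hi}\sim1+Z_{hi}+\sum_{q=2}^H(\delta_{hq}-\pi_q)+Z_{hi}\sum_{q=2}^H(\delta_{hq}-\pi_q)+x_{hi},
\end{equation}
fitted with weight $p_{hz}^{-2}n_{hz}/(n_{hz}-1)$ in cell $(h,z)$.

Within stratum $h$, let $S_{hz}^2$, $S_{h\tau}^2$ and $S_{hx}^2$ be the variances of $Y(z)$, $Y(1)-Y(0)$ and $x$, and let $S_{hxz}$ be the covariance of $x$ and $Y(z)$. Put
\[
V_{\tau\tau}=\sum_{h,z}\frac{\pi_hS_{hz}^2}{p_{hz}}-\sum_h\pi_hS_{h\tau}^2,\qquad
V_{x\tau}=\sum_{h,z}\frac{\pi_hS_{hxz}}{p_{hz}},\qquad
V_{xx}=\sum_h\frac{\pi_hS_{hx}^2}{p_{h1}p_{h0}},
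\]
and $\sstr=V_{\tau\tau}-V_{x\tau}^\top V_{xx}^{-1}V_{x\tau}$. The following is their Assumption 3, with variances on the scale of $n^{1/2}(\tom-\tau)$.

\begin{assumption}\label{a:str}
As $n\to\infty$, for $z=0,1$,
\begin{itemize}
\item[(i)] the $p_{hz}$ are bounded away from zero, uniformly in $h$;
\item[(ii)] $\sum_h\pi_hS_{hz}^2/p_{hz}$, $\sum_h\pi_hS_{hxz}/p_{hz}$ and $\sum_h\pi_hS_{h\tau}^2$ converge, $V_{xx}$ tends to a nonsingular matrix, and $\sstr$ tends to a positive number;
\item[(iii)] $\max_{h,i}|Y_{hi}(z)-\bar Y_h(z)|^2$ and $\max_{h,i}\|x_{hi}-\bar x_h\|^2$ are $o(n)$.
\end{itemize}
\end{assumption}

\begin{theorem}[Theorems 4 and 5 of \citealp{LuLiu}]\label{thm:str}
Under Assumption~\ref{a:str},
\[
n^{1/2}(\tom-\tau)\xrightarrow{d}\mathcal N(0,\lim\sstr),\qquad
\sstr=\min_\beta\,n\var\{\hat\tau(Y-\beta^\top x)\},
\]
so no linearly adjusted estimator has a smaller asymptotic variance. Moreover,
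\[
n\HC2=\min_\beta\sum_{h,z}\frac{\pi_h}{p_{hz}}S_h^2\{Y(z)-\beta^\top x\}+\op(1),
\]
and this minimum is at least $\sstr$.
\end{theorem}

\begin{remark}
Parts (i) and (iii) of Assumption~\ref{a:str} are used only to bound $\eps$. Propensity scores may therefore approach zero or one, provided that (ii) holds and the deviations in (iii) are divided by $p_{hz}$.
\end{remark}

\section{ToM regression adjustment in completely randomized survey experiments}
\label{sec:crs}

Take $H=1$ and drop the index $h$. The seating draws a simple random sample of $n$ units from $N$ and treats $n_1$ of them at random. Let $f=n/N$ and $p_z=n_z/n$. Besides $x_i$, there may be covariates $v_i$ with known population mean $\bar v$. Now $\tom$ is the coefficient of $Z_i$ in
\begin{equation}\label{eq:crs}
Y_i\sim1+Z_i+x_i+(Z_i-p_0)(v_i-\bar v),
\end{equation}
fitted with weight $p_z^{-2}$ in arm $z$. Define the array
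\[
Y^{\beta,\gamma}_i(z)=Y_i(z)-\beta^\top x_i-(z-p_0)\gamma^\top(v_i-\bar v).
\]
The linearly adjusted estimators are $\hat\tau(Y^{\beta,\gamma})=\hat\tau(Y)-\beta^\top\hat\tau(x)-\gamma^\top(\hat{\bar v}-\bar v)$, where $\hat{\bar v}$ is the sample mean of $v$. Define $S_v^2$ and $S_{vz}$ as for $x$, put $S_{v\tau}=S_{v1}-S_{v0}$, and let
\[
\scrs=\frac{S_1^2}{p_1}+\frac{S_0^2}{p_0}-fS_\tau^2-V_{x\tau}^\top V_{xx}^{-1}V_{x\tau}-(1-f)S_{v\tau}^\top(S_v^2)^{-1}S_{v\tau},
\]
where $V_{x\tau}=S_{x1}/p_1+S_{x0}/p_0$ and $V_{xx}=S_x^2/(p_1p_0)$. The following is Assumption 4 of \citet{LuLiu}, except that we also allow $f\to1$.

\begin{assumption}\label{a:crs}
As $n\to\infty$, for $z=0,1$,
\begin{itemize}
\item[(i)] $f$ converges, and $p_1$ tends to a point of $(0,1)$;
\item[(ii)] $S_z^2$, $S_\tau^2$, $S_{xz}$ and $S_{vz}$ converge, $S_x^2$ and $S_v^2$ tend to nonsingular matrices, and $\scrs$ tends to a positive number;
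\item[(iii)] the population maxima of $|Y_i(z)-\bar Y(z)|^2$, $\|x_i-\bar x\|^2$ and $\|v_i-\bar v\|^2$ are $o(n)$.
\end{itemize}
\end{assumption}

\begin{theorem}[Theorems 6 and 7 of \citealp{LuLiu}]\label{thm:crs}
Under Assumption~\ref{a:crs},
\[
n^{1/2}(\tom-\tau)\xrightarrow{d}\mathcal N(0,\lim\scrs),\qquad
\scrs=\min_{\beta,\gamma}\,n\var\{\hat\tau(Y^{\beta,\gamma})\}.
\]
Moreover, for $\nu=0,1,2,3$,
\[
n\HC{\nu}=\min_{\beta,\gamma}\sum_zp_z^{-1}S^2\{Y^{\beta,\gamma}(z)\}+\op(1),
\]
and this minimum is at least $\scrs$.
\end{theorem}

Complete randomization is the case $f=1$. Omitting $v$ then gives their Theorem 1 and the ToM half of their Proposition 1. Taking $v=x$ instead gives the other half, that Lin's interacted estimator has the same limit law. Indeed, \eqref{eq:crs} then fits the two arms separately, so the weights have no effect and the coefficient of $Z_i$ is Lin's estimator. Their Corollary 1 on cluster experiments is the case $f=1$ without $v$, with clusters as units and scaled cluster totals as data.

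Their two finite-sample comparisons follow from the same algebra. Let $F=\sum_j(\tilde c_j/c_j-1)^2/2$ be the calibration distance, and let $G_z$ be the sum of $\breve x_j\breve x_j^\top$ over arm $z$.

\begin{theorem}[Theorems 2 and 3 of \citealp{LuLiu}]\label{thm:rob}
In a completely randomized experiment with $G_1$ and $G_0$ nonsingular, ToM regression on $x$ and Lin's regression satisfy $F^{\textnormal{tom}}\le F^{\textnormal{lin}}$. For each seat $j$ in arm $z$,
\[
\lambda_j^{\textnormal{tom}}=n_z^{-1}+\breve x_j^\top\{G_z+(p_z/p_{1-z})^2G_{1-z}\}^{-1}\breve x_j
\ \le\ n_z^{-1}+\breve x_j^\top G_z^{-1}\breve x_j=\lambda_j^{\textnormal{lin}}.
\]
\end{theorem}

\section{Discussion}
\label{sec:disc}

The proof explains why the ToM weights and $\textnormal{HC}_2$ belong together. The number $\omega_j=c_j^2/(1-1/m_j)$ is the coefficient of a squared residual in Neyman's variance estimator. Up to scale, it is the stratified ToM weight. It is also, asymptotically, the coefficient of a squared residual in $\textnormal{HC}_2$. The regression thus minimizes an estimated variance bound, and $\textnormal{HC}_2$ reports the minimum. In contrast, $\textnormal{HC}_0$ has the coefficient $c_j^2$, which is too small when cells stay small.

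Like \citet{LuLiu}, we keep the number of covariates fixed and require two units per cell. We have not treated the extension to rerandomization that they discuss without proof. Our normal approximation is tailored to their maximum condition, and is less general than the results of \citet{Tuvaandorj} and \citet{TianYangDing}.

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{1pt}

\bibitem[Bickel and Freedman(1984)]{BickelFreedman}
Bickel, P. J. and Freedman, D. A. (1984). Asymptotic normality and the bootstrap in stratified sampling. \emph{Annals of Statistics}, 12:470--482.

\bibitem[Chen and Fang(2015)]{ChenFang}
Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. \emph{Bernoulli}, 21:335--359.

\bibitem[D'Haultf{\oe}uille and Tuvaandorj(2024)]{DT}
D'Haultf{\oe}uille, X. and Tuvaandorj, P. (2024). A robust permutation test for subvector inference in linear regressions. \emph{Quantitative Economics}, 15:27--87.

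\bibitem[Ding(2021)]{Ding}
Ding, P. (2021). The Frisch--Waugh--Lovell theorem for standard errors. \emph{Statistics \& Probability Letters}, 168:108945.

\bibitem[Freedman(2008)]{Freedman}
Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics}, 40:180--193.

\bibitem[Li and Ding(2017)]{LiDing}
Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association}, 112:1759--1769.

\bibitem[Li et~al.(2018)]{LiDingRubin}
Li, X., Ding, P., and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment--control experiments. \emph{Proceedings of the National Academy of Sciences}, 115:9157--9162.

\bibitem[Lin(2013)]{Lin}
Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics}, 7:295--318.

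\bibitem[Lu and Liu(2022)]{LuLiu}
Lu, X. and Liu, H. (2022). Tyranny-of-the-minority regression adjustment in randomized experiments. arXiv:2210.00261.

\bibitem[Maurer and Pontil(2009)]{MaurerPontil}
Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. In \emph{Proceedings of the 22nd Conference on Learning Theory}.

\bibitem[Neyman(1923)]{Neyman}
Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statistical Science} (1990), 5:465--472.

\bibitem[Rubin and van der Laan(2008)]{RubinLaan}
Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: Improved locally efficient covariate adjustment in randomized experiments and survival analysis. \emph{International Journal of Biostatistics}, 4(1).

\bibitem[Samii and Aronow(2012)]{SamiiAronow}
Samii, C. and Aronow, P. M. (2012). On equivalencies between design-based and regression-based variance estimators for randomized experiments. \emph{Statistics \& Probability Letters}, 82:365--370.

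\bibitem[S{\"a}rndal et~al.(1989)]{Sarndal}
S{\"a}rndal, C.-E., Swensson, B., and Wretman, J. H. (1989). The weighted residual technique for estimating the variance of the general regression estimator of the finite population total. \emph{Biometrika}, 76:527--537.

\bibitem[Stein(1986)]{Stein}
Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

\bibitem[Tian et~al.(2026)]{TianRenMa}
Tian, P., Ren, J., and Ma, Y. (2026). Balancing covariates in survey experiments. arXiv:2602.07390.

\bibitem[Tian et~al.(2025)]{TianYangDing}
Tian, P., Yang, F., and Ding, P. (2025). Stratified permutational Berry--Esseen bounds and their applications to statistics. arXiv:2503.13986.

\bibitem[Tikhomirov(1980)]{Tikhomirov}
Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications}, 25:790--809.

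\bibitem[Tuvaandorj(2024)]{Tuvaandorj}
Tuvaandorj, P. (2024). A combinatorial central limit theorem for stratified randomization. arXiv:2402.14764.

\bibitem[Wang et~al.(2023)]{Wang}
Wang, X., Wang, T., and Liu, H. (2023). Rerandomization in stratified randomized experiments. \emph{Journal of the American Statistical Association}, 118:1295--1304.

\bibitem[Yang et~al.(2023)]{Yang}
Yang, Z., Qu, T., and Li, X. (2023). Rejective sampling, rerandomization, and regression adjustment in survey experiments. \emph{Journal of the American Statistical Association}, 118:1207--1221.

\end{thebibliography}

\newpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

Section~\ref{sec:A} proves three lemmas and Theorem~\ref{thm:gen}.

Section~\ref{sec:B} deduces Theorems~\ref{thm:str}--\ref{thm:rob}.

\section{Proofs for the results under the general design}
\label{sec:A}

\subsection{Preliminary results}

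A \emph{pair} is a set of two seats, sampled or not, in the same stratum.

\begin{lemma}\label{lem:pairs}
For each pair $P$, let $q_P\ge0$ be a function of the occupants of its two seats. Suppose that $\sum_{P\ni j}q_P\le L$ for every seat $j$ and every seating. Then $Q=\sum_Pq_P$ satisfies $\var(Q)\le12L\,\E Q$.
\end{lemma}

\begin{proof}
Both sides add over independent strata, so consider one stratum, with $N\ge4$ seats. If $P$ and $P'$ are disjoint, each possible filling of their four seats has probability $1/\{N(N-1)(N-2)(N-3)\}$. It would have probability $1/\{N(N-1)\}^2$ if the two pairs were filled independently. By nonnegativity,
\[
\E(q_Pq_{P'})\le\frac{N(N-1)}{(N-2)(N-3)}\,\E q_P\,\E q_{P'}\le\Big(1+\frac{20}N\Big)\E q_P\,\E q_{P'},
\]
where the second inequality follows from $(N-4)(16N-30)\ge0$. The pairs $P'$ that meet $P$, including $P$ itself, have $\sum q_{P'}\le2L$. Hence $\E Q^2\le(1+20/N)(\E Q)^2+2L\,\E Q$. Since $Q\le NL/2$, we get $\var(Q)\le10L\,\E Q+2L\,\E Q$.
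\end{proof}

\begin{lemma}\label{lem:prob}
Let $a$ be a scalar array, $T=\hat\tau(a)-\tau(a)$, $\sigma=\sigma(a)$ and $\eps=\eps(a)$. Then
\begin{itemize}
\item[(i)] $\E\hat V(a)=V(a)$ and $\var\{\hat V(a)\}\le12\eps^2V(a)$;
\item[(ii)] $\E T=0$ and $\sigma^2=V(a)-\sum_h\pi_h^2N_h^{-1}S_h^2\{a(1)-a(0)\}$;
\item[(iii)] $T/\sigma\xrightarrow{d}\mathcal N(0,1)$ along any sequence with $\sigma>0$ and $\eps/\sigma\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I_j$ be the occupant of seat $j$. We use the identity
\begin{equation}\label{eq:lagrange}
\sum_{1\le j<l\le m}(y_j-y_l)^2=m\sum_{j=1}^m(y_j-\bar y)^2=m\sum_{j=1}^my_j^2-\Big(\sum_{j=1}^my_j\Big)^2,
\end{equation}
which also holds with any quadratic form in place of the square. It shows that, for a function $b$ on the units of stratum $h$ and a pair $\{j,l\}$ in that stratum,
\begin{equation}\label{eq:diff}
\E\big[\{b(I_j)-b(I_l)\}^2\big]=2S_h^2(b).
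\end{equation}

(i) By \eqref{eq:lagrange}, $\hat V(a)$ is the sum of $c_j^2(a_j-a_l)^2/(m_j-1)$ over the pairs $\{j,l\}$ lying in one cell. Its mean is $V(a)$ by \eqref{eq:diff}, and Lemma~\ref{lem:pairs} applies with $L=\eps^2$.

(ii) Put $b_j(i)=c_j\{a_{hi}(z)-\bar a_h(z)\}$ for a seat in cell $(h,z)$, and $b_j=0$ for an unsampled seat. Then $T=\sum_jb_j(I_j)$ and $\sum_ib_j(i)=0$, so $\E T=0$. Swapping the occupants of $P=\{j,l\}$ changes $T$ to $T-D_P$, where
\[
D_P=b_j(I_j)+b_l(I_l)-b_j(I_l)-b_l(I_j),\qquad|D_P|\le2\eps.
\]
Sum this expression over all ordered $(j,l)$ in a stratum, including $j=l$, where it vanishes. The last two terms sum to zero. Hence $T=\sum_PD_P/N_P$, where $N_P$ is the size of the stratum containing $P$. The swap preserves the law of the seating and sends $(T,D_P)$ to $(T-D_P,-D_P)$. So for any function $g$ we have $\E\{D_Pg(T)\}=-\E\{D_Pg(T-D_P)\}$, and
\begin{equation}\label{eq:stein}
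\E\{Tg(T)\}=\sum_P\frac1{2N_P}\E\big[D_P\{g(T)-g(T-D_P)\}\big].
\end{equation}
Taking $g(y)=y$ gives $\sigma^2=\E Q$ with $Q=\sum_PD_P^2/(2N_P)$. By \eqref{eq:diff} for $b=b_j-b_l$, and then \eqref{eq:lagrange}, stratum $h$ contributes to $\E Q$ the amount
\[
\frac1{N_h}\sum_{j<l}S_h^2(b_j-b_l)=\sum_jS_h^2(b_j)-\frac1{N_h}S_h^2\Big(\sum_jb_j\Big),
\]
with sums over all its seats. The first term on the right is its contribution to $V(a)$, and $\sum_jb_j$ equals $\pi_h\{a(1)-a(0)\}$ plus a constant. This proves (ii).

(iii) Rescale $a$ so that $\sigma=1$. Then $\E Q=1$, and Lemma~\ref{lem:pairs} with $L=2\eps^2$ gives $\E|Q-1|\le5\eps$. Take $g(y)=e^{\ii ty}$ in \eqref{eq:stein}. Since $|g(T)-g(T-D_P)-\ii tD_Pg(T)|\le t^2D_P^2/2$ and $|D_P|\le2\eps$,
\[
\big|\E(Te^{\ii tT})-\ii t\,\E(Qe^{\ii tT})\big|\le t^2\eps.
\]
Thus $\phi(t)=\E e^{\ii tT}$ satisfies $|\phi'(t)+t\phi(t)|\le(5|t|+t^2)\eps$. The derivative of $e^{t^2/2}\phi(t)$ therefore tends to zero uniformly on bounded intervals. As $\phi(0)=1$, we get $\phi(t)\to e^{-t^2/2}$, and L\'evy's theorem applies.
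\end{proof}

The last lemma is deterministic. Put $A=\sum_jw_j\breve u_j\breve u_j^\top$ and, when $A$ is nonsingular,
\[
\ell_j=w_j\breve u_j^\top A^{-1}\breve u_j,\qquad M=\hat\tau(u)^\top A^{-1}\hat\tau(u).
\]

\begin{lemma}\label{lem:reg}
If $A$ is nonsingular, then $\hat\beta=A^{-1}\sum_jw_j\breve u_j\breve Y_j$, $\hat e_j=\breve Y_j-\hat\beta^\top\breve u_j$ and $\tom=\hat\tau(Y)-\hat\beta^\top\hat\tau(u)$. Moreover,
\[
\lambda_j=1/m_j+\ell_j,\qquad
\tilde c_j=c_j-w_j\breve u_j^\top A^{-1}\hat\tau(u),\qquad
(\tilde c_j-c_j)^2\le w_j\ell_jM.
\]
\end{lemma}

\begin{proof}
The weights are constant within cells, so for given $\beta$ the best $\mu_{hz}$ is the cell average of $Y_j-\beta^\top u_j$. What remains of \eqref{eq:wls} is $\sum_jw_j(\breve Y_j-\beta^\top\breve u_j)^2$, which gives the first three formulas. Since $w_j\breve u_j$ sums to zero over each cell, $\hat\beta=A^{-1}\sum_jw_j\breve u_jY_j$. Reading off the coefficient of $Y_j$ in the fitted value $Y_j-\hat e_j$ and in $\tom$ gives $\lambda_j$ and $\tilde c_j$. The inequality is Cauchy--Schwarz for the inner product defined by $A^{-1}$.
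\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

\begin{proof}
\emph{The fit.} Let $a$ be a linear combination of $Y$ and the coordinates of $u$, with bounded nonrandom coefficients. Then $nV(a)=O(1)$ and $n\eps^2(a)\to0$. Lemma~\ref{lem:prob}(i), Chebyshev's inequality and Assumption~\ref{a:gen}(i) give
\begin{equation}\label{eq:lln}
\sum_jw_j\breve a_j^2=V(a)+\op(n^{-1}).
\end{equation}
Write $V(\cdot,\cdot)$ for the bilinear form of $V$. Then $\beta^*=V(u)^{-1}V(u,Y)$ is bounded, by Cauchy--Schwarz and Assumption~\ref{a:gen}(ii), and $V(u,r)=0$. Polarizing \eqref{eq:lln} yields
\[
A=V(u)+\op(n^{-1}),\qquad\sum_jw_j\breve u_j\breve r_j=\op(n^{-1}).
\]
So $A$ is nonsingular with probability tending to one, and $A^{-1}=\Op(n)$. By Lemma~\ref{lem:reg}, the difference $\Delta=\hat\beta-\beta^*=A^{-1}\sum_jw_j\breve u_j\breve r_j$ is $\op(1)$, and
\begin{equation}\label{eq:rss}
\sum_jw_j\hat e_j^2=\sum_jw_j\breve r_j^2-\Delta^\top A\Delta=V(r)+\op(n^{-1}).
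\end{equation}

\emph{The point estimator.} Lemma~\ref{lem:prob}(ii) gives $\sigma^2(a)\le V(a)$ for every scalar array, including $r$. As $\tau(u)=0$, it also gives $\hat\tau(u)=\Op(n^{-1/2})$. Hence
\[
\tom=\hat\tau(r)-\Delta^\top\hat\tau(u)=\hat\tau(r)+\op(n^{-1/2}).
\]
We have $\tau(r)=\tau$, $n\eps^2(r)\to0$ and $\liminf n\sigma^2(r)>0$. Normality follows from Lemma~\ref{lem:prob}(iii) and Slutsky's theorem.

\emph{The variance estimator.} The bounds above give $M=\Op(1)$. Since $m_j\ge2$, for large $n$ we have $w_j\le3c_j^2$ for all $j$. Also $\|c_j\breve u_j\|\le\eps(u)$, so $\max_j\ell_j\le3\eps^2(u)\|A^{-1}\|=\op(1)$. By Lemma~\ref{lem:reg},
\[
\Big(\frac{\tilde c_j}{c_j}-1\Big)^2\le3\ell_jM,\qquad
1-2\ell_j\le\frac{1-\lambda_j}{1-1/m_j}\le1.
\]
Therefore all $\lambda_j<1$ with probability tending to one and, uniformly in $j$,
\[
\frac{\tilde c_j^2}{1-\lambda_j}=\frac{c_j^2}{1-1/m_j}\{1+\op(1)\}=w_j\{1+\op(1)\}.
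\]
Multiply by $\hat e_j^2$, sum over $j$ and use \eqref{eq:rss} to get $\HC2=V(r)+\op(n^{-1})$.

If $\min_jm_j\to\infty$, then $\max_j\lambda_j=\op(1)$ and $(2H+k)/n\to0$. All four choices of $\eta_j$ are then $1+\op(1)$ uniformly in $j$, which gives the last assertion.
\end{proof}

\section{Proofs for the results under the specific designs}
\label{sec:B}

\subsection{Proof of Theorem~\ref{thm:str}}

\begin{proof}
The regressors of \eqref{eq:str} other than $x$ span the cell indicators. If $\theta$ and $\theta_q$ are the coefficients of $Z_{hi}$ and its interactions, then $\mu_{h1}-\mu_{h0}=\theta+\sum_{q\ge2}\theta_q(\delta_{hq}-\pi_q)$, whose $\pi$-weighted average is $\theta$. Since $|c_j|=1/(np_{hz})$, the weights equal $n^2\omega_j$. So \eqref{eq:str} is \eqref{eq:wls} with $u=x$ and $w_j=\omega_j$.

Here $nV(a)=\sum_{h,z}\pi_hS_h^2\{a(z)\}/p_{hz}$, and in particular $nV(x)=V_{xx}$. By Lemma~\ref{lem:prob}(ii),
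\[
n\sigma^2(Y-\beta^\top x)=nV(Y-\beta^\top x)-\sum_h\pi_hS_{h\tau}^2=V_{\tau\tau}-2\beta^\top V_{x\tau}+\beta^\top V_{xx}\beta.
\]
The subtracted sum does not involve $\beta$. Thus $\beta^*$ minimizes the variance, and $n\sigma^2(r)=\sstr$. Assumption~\ref{a:str}(ii) now gives Assumption~\ref{a:gen}(ii). Its parts (i) and (iii) show that $\eps(Y)$ and $\eps(x)$ are $O(n^{-1})\,o(n^{1/2})$, which is Assumption~\ref{a:gen}(iii). Apply Theorem~\ref{thm:gen}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crs}}

\begin{proof}
Regression \eqref{eq:crs} is \eqref{eq:wls} with $u_i(z)=(x_i,(z-p_0)(v_i-\bar v))$ and $w_j=c_j^2$. We have $\tau(u)=0$ and $w_j/\omega_j=1-1/m_j\to1$. For any scalar array $a$, expanding the squares gives
\[
nV(a)=\frac{S^2\{a(1)\}}{p_1}+\frac{S^2\{a(0)\}}{p_0}=\frac{S^2\{p_0a(1)+p_1a(0)\}}{p_1p_0}+S^2\{a(1)-a(0)\}.
\]
For $a=Y^{\beta,\gamma}$, the two terms on the right are
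\[
B(\beta)=\frac{S^2\{p_0Y(1)+p_1Y(0)-\beta^\top x\}}{p_1p_0},\qquad
C(\gamma)=S^2\{Y(1)-Y(0)-\gamma^\top v\}.
\]
So $nV(a)=B(\beta)+C(\gamma)$, while $n\sigma^2(a)=B(\beta)+(1-f)C(\gamma)$ by Lemma~\ref{lem:prob}(ii). The minimizer of the first sum minimizes $B$ and $C$ separately, and hence minimizes the second. Minimizing the two quadratics gives $n\sigma^2(r)=\scrs$, and their quadratic parts give $nV(u)=\operatorname{diag}(V_{xx},S_v^2)$. Assumption~\ref{a:gen}(ii) follows from Assumption~\ref{a:crs}(ii). Assumption~\ref{a:gen}(iii) follows from $|c_j|=O(n^{-1})$ and Assumption~\ref{a:crs}(iii). Both cells grow, so Theorem~\ref{thm:gen} applies to all four variance estimators.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rob}}

\begin{proof}
Take $w_j=c_j^2$, and center $x$ so that $\bar x=0$. Lin's regression fits the arms separately, so it is \eqref{eq:wls} with $u_i(z)=(zx_i,(1-z)x_i)$. ToM regression results from requiring the two halves of $\beta$ to be equal. The matrices $A$ are $\operatorname{diag}(G_1/n_1^2,G_0/n_0^2)$ and $G_1/n_1^2+G_0/n_0^2$, respectively, so Lemma~\ref{lem:reg} gives the leverage formulas. It also gives $2F=\sum_j(\tilde c_j-c_j)^2/w_j=M$. Finally,
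\[
M=\max_\beta\{2\beta^\top\hat\tau(u)-\beta^\top A\beta\},\qquad
\ell_j=w_j\max_\beta\{2\beta^\top\breve u_j-\beta^\top A\beta\},
\]
and restricting $\beta$ cannot increase either maximum.
\end{proof}

\end{document}
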